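\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Approximation Ratios for Provable KAN Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kolmogorov-Arnold Network (KAN) stores a spline on every edge, and compressing it means finding a network with few knots that stays within a given uniform error. The PolyKAN framework solves the piece-merging problem for one spline and asserts, for whole networks, an approximation ratio that depends only on depth and width. We show that no polynomial-time algorithm has such a ratio unless $\mathrm{P}=\mathrm{NP}$, and we determine the best possible exponent for every depth, input dimension and spline degree. Let $N$ be the number of spline pieces. For networks with one input and depth $L\ge2$, we give an algorithm with ratio $O(N^{1-1/L})$ and prove that ratio $N^{1-1/L-\delta}$ is NP-hard, already at width one. With two or more inputs and any depth $L\ge2$, ratio $N^{1-\delta}$ is NP-hard, already with hidden width four. Single-layer networks admit ratio $2$, up to an exponentially small slack in the error. All ratios compare with the true optimum, whose knots and coefficients are unrestricted.
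\end{abstract}

\section{Introduction}

Kolmogorov-Arnold Networks \cite{liu} learn a univariate spline on each connection. A trained network can therefore hold far more knots than its function requires, and one would like to remove them with guarantees on both error and size.

Zhang's PolyKAN \cite{zhang} formulates this task as minimizing the number of knots under a uniform error bound. It gives a dynamic program that merges the pieces of one spline optimally, and applies it to each edge of a network. Its final theorem asserts that the result is within a factor of the optimum that is polynomial in depth and width. That assertion fails (Section~\ref{sec:gap}), which leaves open what any efficient algorithm can guarantee.

This paper answers the question in three steps. First, we prove that compression is hard to approximate for fixed, very narrow architectures. Second, we show that regions of a network with one input can be merged across all layers at once. Third, we turn this into an algorithm that meets the error bound exactly and whose ratio matches the lower bound, and we extend the univariate optimality theorem of \cite{zhang} to a full layer. Theorem~\ref{thm:main} collects the results. For networks with $N$ pieces and any $\delta>0$, they are as follows.

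\begin{center}
\begin{tabular}{llll}
\toprule
Depth & Inputs & Achievable ratio & NP-hard ratio\\
\midrule
$L=1$ & any number & $2$ (see Theorem~\ref{thm:layer}) & \\
$L\ge2$ & one & $O(N^{1-1/L})$ & $N^{1-1/L-\delta}$\\
$L\ge2$ & two or more & $N$ (trivial) & $N^{1-\delta}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Background and Related Work}

\subsection{Kolmogorov-Arnold Networks}

A KAN of depth $L$ and architecture $[n_0,\dots,n_L]$ is a composition of $L$ layers. Layer $l$ maps $x\in\mathbb{R}^{n_{l-1}}$ to the vector with coordinates $\sum_i s^{(l)}_{j,i}(x_i)$, $1\le j\le n_l$, where each $s^{(l)}_{j,i}$ is a spline. As in the compression problem of \cite{zhang}, the output is scalar. Inputs range over a closed box $\cX$ with rational corners, and $\|\cdot\|_\infty$ is the supremum norm on $\cX$.

\subsection{Spline and Network Compression}

Dynamic programming for piecewise approximation goes back to Bellman \cite{bellman}, and knot removal within a tolerance was developed by Lyche and M{\o}rken \cite{lyche}. Glunt et al.\ \cite{glunt} distribute breakpoints among the factors of a composition using propagated error bounds. The closest algorithmic work after \cite{zhang} is by Schwartz et al.\ \cite{schwartz}, who combine a dynamic program for each unit with a knapsack allocation across the network. These methods optimize an upper bound on the error of unit-by-unit replacement. Our benchmark is the smallest network of the given architecture, whose splines need not resemble the original ones.

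For ReLU networks, Froese and Hertrich \cite{froese} prove that training is NP-hard in fixed dimension, and Lee \cite{lee} proves that minimizing the number of neurons in a two-hidden-layer approximation is NP-hard. The number of neurons grows with the instance in both results. In ours, the given and the compressed network share one fixed architecture.

\subsection{Tools from Complexity Theory}

We use three published results.
\begin{itemize}
\item[(T1)] For every $\eta\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\eta$ from those with chromatic number at least $n^{1-\eta}$ \cite{zuckerman}.
\item[(T2)] \textsc{Partition} is NP-hard: given positive integers $v_j$ in binary, decide whether $\sum_j\pm v_j=0$ for some choice of signs \cite{karp}.
\item[(T3)] A first-order sentence over the reals with rational coefficients and a fixed number of variables can be decided in time polynomial in its length and degree. Real algebraic witnesses for its leading existential quantifiers can be found in such time as well \cite{collins}.
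\end{itemize}

We also borrow several ideas. Graph products were used for tight hardness of finding small consistent hypotheses by Chalermsook, Laekhanukit and Nanongkai \cite{cln}. Our charging of blocks to knots is a continuous analogue of the string attractors of Kempa and Prezza \cite{kempa}. Forcing every neuron to account for a visible feature of the target is a device from training reductions such as \cite{froese}. Summing around a closed axis-parallel path is classical for functions of the form $a(x)+b(y)$ \cite{diliberto}.

\section{Region Structure of KANs}

\subsection{Univariate Spline Partitions}

The degree $d\ge1$ is fixed throughout.

\begin{definition}[Spline and Size]
A \textbf{spline} consists of a partition of $\mathbb{R}$ into finitely many intervals, its \textbf{pieces}, and a polynomial of degree at most $d$ on each piece. Single points count as intervals. The finite endpoints of the pieces are its \textbf{knots}. The \textbf{size} $|\cN|$ of a KAN is the total number of pieces of its splines. A KAN is \textbf{continuous} if all its splines are, and \textbf{knot-free} if each has one piece.
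\end{definition}

The merging step of \cite{zhang} fits each piece independently, so we do not impose continuity either. Remark~\ref{rem:variants} treats smooth splines. Counting knots as in \cite{zhang} adds one per edge to the size, which affects ratios by a factor of at most $2$.

\begin{lemma}[Snapping]\label{lem:snap}
Let $\mathcal C$ and $\mathcal D$ be finite partitions of an interval into intervals. There is a partition into at most $2|\mathcal D|-1$ intervals, each of which is either a member of $\mathcal C$, or a union of members of $\mathcal C$ contained in one member of $\mathcal D$.
\end{lemma}

\begin{proof}
Two consecutive members of $\mathcal D$ are both met by at most one member of $\mathcal C$. So at most $|\mathcal D|-1$ members of $\mathcal C$ meet more than one member of $\mathcal D$. Keep these, and group the others by the member of $\mathcal D$ that contains them.
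\end{proof}

\subsection{Multilayer KAN Partitions}

The next count is standard for piecewise polynomial networks; compare \cite{telgarsky}.

\begin{lemma}[Cell Bound]\label{lem:cells}
For a KAN with one input, depth $L$ and size $K$, any input interval splits into at most $(3d^{(L-1)/2}K)^L$ intervals, called \textbf{cells}, on each of which every edge uses a single piece. For fixed $L$ and rational data, the cells can be computed in polynomial time.
\end{lemma}

\begin{proof}
On a cell of the first $l-1$ layers, every input of layer $l$ is a polynomial of degree at most $d^{l-1}$. If it is not constant, it reaches a given knot at most $d^{l-1}$ times. These points and the intervals between them split the cell into at most $2d^{l-1}K+1\le3d^{l-1}K$ parts. Multiply over $l$. For rational data, the computation isolates and sorts the roots of polynomially many rational polynomials of bounded degree.
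\end{proof}

\section{Theory of Provable KAN Compression}

\subsection{Formal Problem Statement}

\begin{problem}[Optimal KAN Compression \cite{zhang}]
The input is a KAN $\cN$ with rational data and size $N$, and a rational $\epsilon>0$. A KAN $\cN'$ of the same architecture is \textbf{$\epsilon$-equivalent} to $\cN$ if $\|\cN-\cN'\|_\infty\le\epsilon$. Find such a network of least size.
\end{problem}

We write $\OPT$ for this least size, with arbitrary real knots and coefficients allowed. An algorithm has \textbf{ratio} $\rho$ if it always returns an $\epsilon$-equivalent network of size at most $\rho\cdot\OPT$.

Exact NP-hardness is asserted in \cite{zhang}, with a sketch based on set cover. The two theorems below are stronger and do not rely on that sketch.

\subsection{Computational Complexity with One Input}

\begin{theorem}[Hardness for Chains]\label{thm:chain}
Fix $L\ge2$, $\delta>0$ and the architecture $[1,\dots,1]$ of depth $L$. Given a continuous piecewise linear KAN $\cN$ of size $N$, it is NP-hard to distinguish the following cases.
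\begin{itemize}
\item[(Y)] Some continuous $\cN'$ with $\|\cN-\cN'\|_\infty\le1$ has size at most $N^{1/L+\delta}$.
\item[(N)] Every $\cN'$ with $\|\cN-\cN'\|_\infty<2$ has size at least $N^{1-\delta}$.
\end{itemize}
\end{theorem}

The idea is that the last layer stores a dictionary of patterns and the earlier layers compute an address in it. Patterns can share an entry only if they come from independent sets of a graph.

\begin{proof}
We reduce from (T1), with $\eta$ small in terms of $L$ and $\delta$. Let $G$ have vertex set $V$, with $n=|V|$ large. Put
\[
t=\lceil1/\eta\rceil,\quad T=t(L-1),\quad k=n^t,\quad q=\lfloor n^\eta\rfloor,\quad Q=q^t,\quad \ell=Tn .
\]
Then $Q\le k^\eta$ and $\ell\le Tk^\eta$. Constants in $O(\eta)$ depend only on $L$.

\medskip\noindent\emph{Step 1: the instance.}
Identify $\{1,\dots,\ell\}$ with $\{1,\dots,T\}\times V$. For $v\in(V\cup\{*\})^T$, define $\omega(v)\in\mathbb{R}^\ell$ by
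\[
\omega(v)_{(i,u)}=\begin{cases}2&\text{if }u=v_i,\\-2&\text{if $u$ is adjacent to $v_i$},\\0&\text{otherwise, in particular if }v_i=*.\end{cases}
\]
For $\omega\in[-2,2]^\ell$, define $Z_\omega$ on $[0,1]$ as follows. On $[0,\frac12]$ it consists of $k\ell$ symmetric triangular teeth of equal width, each starting and ending at height $0$. For $0\le b<k$ and $1\le p\le\ell$, tooth number $b\ell+p$ has height $20(b\ell+p)+\omega_p$. Extend by $Z_\omega(1-x)=Z_\omega(x)$. Note that $\|Z_\omega-Z_{\omega'}\|_\infty=\|\omega-\omega'\|_\infty$.

List $V^t$ as $w_1,\dots,w_k$, let $\star$ be the $t$-tuple $(*,\dots,*)$, and form the palindrome
\[
\sigma=\star^Q\,w_1\,\star^Q\cdots\star^Q\,w_k\,\star^Q\,w_k\,\star^Q\cdots\star^Q\,w_1\,\star^Q
\]
with $m=2k+(2k+1)Q$ letters. Cut $\cX=[0,1]$ into $m^{L-1}$ equal intervals, indexed lexicographically by $(p_1,\dots,p_{L-1})\in\{1,\dots,m\}^{L-1}$. The \emph{label} of such an interval is the concatenation $v=\sigma_{p_1}\cdots\sigma_{p_{L-1}}\in(V\cup\{*\})^T$. On it, let $f$ be $Z_{\omega(v)}$ with its argument rescaled. The network $\cN$ has $f$ on its first edge and the identity on the others. It is built in polynomial time, and $k^L\le N\le k^{L+O(\eta)}$.

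\medskip\noindent\emph{Step 2: a coloring gives a small network.}
Suppose $G$ is properly colored with $0,\dots,q-1$. For $w\in V^t$, let $c(w)\in\{0,\dots,Q-1\}$ have the colors of the entries of $w$ as its base-$q$ digits.

There is a walk $0=x_0,x_1,\dots,x_m=Q$ in $\{0,\dots,Q\}$ with steps $\pm1$ such that $\{x_{p-1},x_p\}=\{c(w),c(w)+1\}$ whenever $\sigma_p=w\in V^t$. During each run of stars but the last, walk to the next required pair and oscillate on it. The last run starts at the even time $m-Q$, hence at an even point $x$. Walk from there to $Q$ and oscillate for the remaining $x$ steps.

Let $\pi:[0,1]\to[0,Q]$ interpolate the points $(p/m,x_p)$ linearly. For $x\in[0,1]$ and integers $0\le a<Q^{l-1}$, define the spline of layer $l$ by
\[
s_l(a+x)=aQ+\pi(x)\quad(l<L),\qquad s_L(a+x)=Z_{\omega'(a)}(x).
\]
Here $\omega'(a)_{(i,u)}$ is $1$ if the color of $u$ is the $i$-th of the $T$ base-$q$ digits of $a$, and $-1$ otherwise. These splines are continuous, and their total size is $O(Q^{L-1}k\ell)\le k^{1+O(\eta)}$.

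By induction on $l<L$, the map $s_l\circ\dots\circ s_1$ sends the interval with index prefix $(p_1,\dots,p_l)$ affinely onto some $[a,a+1]$, where the $i$-th of the $l$ base-$Q$ digits of $a$ is $c(\sigma_{p_i})$ whenever $\sigma_{p_i}\ne\star$. The map may reverse orientation, which replaces the next index $p$ by $m+1-p$; this is harmless because $\sigma$ is a palindrome. As $Z_{\omega'(a)}$ is symmetric, on an interval with label $v$ the network computes a rescaled $Z_{\omega'(a)}$, where the $i$-th base-$q$ digit of $a$ is the color of $v_i$ whenever $v_i\ne*$. The coloring is proper, so $\|\omega(v)-\omega'(a)\|_\infty\le1$. This gives (Y) for small $\eta$.

\medskip\noindent\emph{Step 3: charging blocks to marked points.}
Suppose the chromatic number is at least $n^{1-\eta}$. Then some nonempty $U\subseteq V$ has independence number $\alpha\le|U|/n^{1-2\eta}$. Otherwise, repeatedly removing a largest independent set would color $G$ with at most $1+n^{1-2\eta}\ln n$ colors.

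For each $v\in U^T$, choose one interval with label $v$. For $0\le b<k$, let the \emph{block} $(v,b)$ be its closed subinterval carrying the teeth $b\ell+1,\dots,b\ell+\ell$. There are $k|U|^T$ blocks, each made of $2\ell$ half-teeth.

Let $\cN'=s'_L\circ\dots\circ s'_1$ have size $K$ and error less than $2$. \emph{Mark} the knots of each $s'_l$ and the critical points of its nonconstant pieces. There are at most $dK$ marked points in total. On an interval without marked points, $s'_l$ is continuous and either constant or strictly monotone.

The function $\cN'$ is not monotone on any block $B$. So there is a first $l$ such that $\varphi(B)$ contains a marked point $\tau$ of $s'_l$, where $\varphi=s'_{l-1}\circ\dots\circ s'_1$. Since $\cN'$ is not constant on $B$, the map $\varphi$ is continuous and strictly monotone there. Let the \emph{type} of $B$ consist of $(l,\tau)$, the direction of monotonicity of $\varphi$, and the index of a half-tooth of $B$ containing $\varphi^{-1}(\tau)$. There are at most $4d\ell K$ types.

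\medskip\noindent\emph{Step 4: blocks of one type.}
Let the blocks $(v,b)$ and $(\tilde v,\tilde b)$ have the same type, with maps $\varphi$ and $\tilde\varphi$. After a reflection we may assume both are increasing. The functions $g=f\circ\varphi^{-1}$ and $\tilde g=f\circ\tilde\varphi^{-1}$ each differ from $s'_L\circ\dots\circ s'_l$ by less than $2$. Hence $|g-\tilde g|<4$ wherever both are defined.

Let $E_1,\dots,E_{2\ell}$ and $\tilde E_1,\dots,\tilde E_{2\ell}$ be the images of the closed half-teeth. We claim that $E_i$ meets $\tilde E_i$ for every $i$. For one index, both contain $\tau$. Suppose the claim holds for $i$ but not for $i+1$, say with $E_{i+1}$ to the left of $\tilde E_{i+1}$. Then $E_{i+1}\subseteq\tilde E_i$. On $E_{i+1}$ the functions $g$ and $\tilde g$ move in opposite directions, and $g$ moves by at least $18$. This contradicts $|g-\tilde g|<4$. The step from $i$ to $i-1$ is symmetric, so the claim holds.

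The $p$-th peak of either function lies between a point of $E_{2p-1}\cap\tilde E_{2p-1}$ and a point of $E_{2p}\cap\tilde E_{2p}$, and so within the $p$-th tooth of the other. Thus the two $p$-th heights differ by less than $4$, for every $p$. This forces $b=\tilde b$. It also prevents $v_i$ from being adjacent to $\tilde v_i$, since the heights at $p=(i,v_i)$ would then differ by $4$.

So among the blocks of one type, $b$ is fixed and each $v_i$ ranges over an independent subset of $U$. A type therefore has at most $\alpha^T$ blocks, and
\[
K\ge\frac{k\,(|U|/\alpha)^T}{4d\ell}\ge\frac{k^{1+(L-1)(1-2\eta)}}{4d\ell}\ge k^{L-O(\eta)} .
\]
This gives (N) for small $\eta$.
\end{proof}

\subsection{Computational Complexity with Several Inputs}

A second input widens the gap to almost the full size of the network.

\begin{theorem}[Hardness with Two Inputs]\label{thm:two}
Fix $n_0\ge2$, $L\ge2$, $\delta>0$, $\Gamma\ge1$ and the architecture $[n_0,4,1,\dots,1]$ of depth $L$. Given a continuous KAN $\cN$ of size $N$ and a tolerance $\epsilon$, it is NP-hard to distinguish the following cases.
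\begin{itemize}
\item[(Y)] Some continuous $\cN'$ with $\|\cN-\cN'\|_\infty\le\epsilon$ has size at most $N^{\delta}$.
\item[(N)] Every $\cN'$ with $\|\cN-\cN'\|_\infty\le\Gamma\epsilon$ has size at least $N^{1-\delta}$.
\end{itemize}
\end{theorem}

The target has four thin ridges in each square of a cycle of squares. Each hidden node must follow one ridge per square, and each choice distorts its first-layer splines slightly. The node can have few knots only if these distortions cancel around the cycle.

\begin{proof}
We reduce from (T2). Appending $A,A,2A$, where $A$ exceeds the sum of the given numbers, does not change the answer. We may therefore assume that the instance is $v=(v_1,\dots,v_{2n})$ with $n$ large. Fix an integer $\nu\ge1/\delta$ and put
\[
M=20n^\nu,\quad\theta=1/M,\quad B=1+\sum_jv_j,\quad h=(-(2n-1)B,B,\dots,B)\in\mathbb{Z}^{2n}.
\]
Let $R=nMB$, $\epsilon=R^{-C}$ and $\lambda=R^{-2C}$, where the integer $C$ is large in terms of $d$, $L$ and $\Gamma$. We write $O^*(x)$ for a quantity of absolute value at most $R^{C_0}x$, where $C_0$ depends only on $d$ and $L$, and not on $C$. In particular, each $O^*(\lambda)$ below is at most $\epsilon$.

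\medskip\noindent\emph{Step 1: the instance.}
Let $\psi(t)=\min(t,1-t)^d$ on $[0,1]$ and $\psi=0$ elsewhere. On $[0,1]$, define $\Psi(t)=\sum_{k=0}^M\psi(t-k\theta)-\mu t$, with $\mu$ chosen so that $\Psi(1)=0$. Then $\Psi(0)=0$, the knots of $\psi$ and $\Psi$ are multiples of $\theta$, and
\begin{equation}\label{eq:shift}
\Psi(t)-\Psi(t-\theta)=\psi(t)-\mu\theta\qquad(\theta\le t\le1).
\end{equation}
For $c\in\mathbb{Z}^{2n}$ with $\|c\|_\infty\le R$, write $S_j=c_1+\dots+c_j$ and $S=S_{2n}$. For integers $0\le i<n$ and $t\in[0,1]$, set
\[
\alpha_c(i+t)=S\Psi(t)-S_{2i}\psi(t),\qquad\beta_c(i+t)=S\Psi(t)-S_{2i+1}\psi(t).
\]
These are continuous splines on $[0,n]$ whose values and Lipschitz constants are $O^*(1)$. They have at most $nM$ pieces, and need only $2n$ pieces when $S=0$. With $\Lambda(s)=\max(0,1-|s|)$, define on $[0,n]^2$
\begin{align*}
z_c(x,y)&=x-y+\lambda^2(\alpha_c(x)-\beta_c(y)),\\
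\Phi_c&=\Lambda\Big(\frac{z_c}{\lambda^3}\Big)+\Lambda\Big(\frac{z_c-1}{\lambda^3}\Big)+\Lambda\Big(\frac{z_c+n-1+\theta-\lambda^2S\mu\theta}{\lambda^3}\Big).
\end{align*}
The instance is
\[
\cN=\Phi_v+\Phi_{-v}+\Phi_h+\Phi_{-h}+\lambda^{-3}(z_h-z_{-h}).
\]
Its four first-layer nodes are $z_{\pm v}$ and $z_{\pm h}$. Layers after the second are identities. Any further inputs range over $[0,1]$ and carry zero splines. We list all multiples of $\theta$ in $[0,n]$ as knots of the splines in $x$ and $y$, so $N=\Theta(n^{\nu+1})$. The construction takes polynomial time.

\medskip\noindent\emph{Step 2: local form.}
For $1\le j\le2n$, introduce the coordinates
\[
p_j(t,u)=\begin{cases}(i+t,\;i+u)&\text{if }j=2i+1,\\(i+u,\;i-1+t)&\text{if }j=2i<2n,\\(u-\theta,\;n-1+t)&\text{if }j=2n.\end{cases}
\]
Let $t$ range over $[0,1]$, or over $[\theta,1]$ if $j=2n$. The points $p_j(t,t)$ then cover the part of the square where $x-y\in\{0,1,-(n-1+\theta)\}$. At $p_j(t,t)$, the definitions and \eqref{eq:shift} give
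\begin{equation}\label{eq:diag}
\alpha_c(x)-\beta_c(y)=(-1)^{j+1}c_j\psi(t)+\begin{cases}0&\text{if }j<2n,\\S\mu\theta&\text{if }j=2n.\end{cases}
\end{equation}
Let $p$ be a point of the square within $O^*(\lambda^2)$ of $p_j(t,t)$. Let $D$ be $(-1)^{j+1}$ times the change in $x-y$ from $p_j(t,t)$ to $p$, so that $D=t-u$ when $p=p_j(t,u)$. At most one term of $\Phi_c$ is nonzero at $p$, and the Lipschitz bounds give
\begin{equation}\label{eq:local}
\Phi_c(p)=\Lambda\Big(\frac{D+\lambda^2c_j\psi(t)}{\lambda^3}\Big)+O^*(\lambda).
\end{equation}
The main term depends on $c$ only through $c_j$.

\medskip\noindent\emph{Step 3: a partition gives a small network.}
Suppose $v'_j=\pm v_j$ and $\sum_jv'_j=0$. Let $\cN'$ be $\cN$ with $v$ replaced by $v'$. The vectors $\pm v'$ and $\pm h$ all have sum zero, so $\cN'$ can be written with $O(n)\le N^\delta$ pieces.

If one of $\Phi_{\pm v},\Phi_{\pm v'}$ is nonzero at $p=(x,y)$, then $x-y$ is within $O^*(\lambda^2)$ of one of the three values above. Hence $p$ is within $O^*(\lambda^2)$ of some $p_j(t,t)$. Since $\{v_j,-v_j\}=\{v'_j,-v'_j\}$, equation \eqref{eq:local} gives $\|\cN-\cN'\|_\infty=O^*(\lambda)\le\epsilon$. This is (Y).

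\medskip\noindent\emph{Step 4: a window without knots.}
Conversely, let $\cN'$ have error at most $\Gamma\epsilon$ and size $K<M/20$. We will find a partition. As $M/20=n^\nu\ge N^{1-\delta}$, this proves (N) for instances that have none. Fix the further inputs and write
\[
\cN'=H\Big(\sum_{r=1}^4g_r(z'_r)\Big),\qquad z'_r=a_r(x)-b_r(y).
\]
Here $H$ is the identity if $L=2$. In general, by Lemma~\ref{lem:cells}, it is piecewise polynomial of degree at most $d^{L-2}$ with $O^*(1)$ breakpoints.

The interval $[\frac14,\frac12]$ contains $M/20$ disjoint open intervals of length $5\theta$. One of them, $J$, contains the fractional part of no knot of any $a_r$ or $b_r$. Let $I$ be its middle fifth. Define polynomials $P_{r,0},\dots,P_{r,2n-1}$ by
\[
P_{r,2i}(t)=a_r(i+t),\qquad P_{r,2i+1}(t)=b_r(i+t)\qquad(t\in J),
\]
and put $P_{r,2n}(t)=P_{r,0}(t-\theta)$. For $t\in I$ and $|u-t|<\theta$, we have $\psi(t)=t^d$ and
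\begin{equation}\label{eq:node}
z'_r(p_j(t,u))=(-1)^{j+1}\big(P_{r,j-1}(t)-P_{r,j}(u)\big).
\end{equation}
For a polynomial $P$, let $\|P\|$ be the largest absolute value of a coefficient of positive degree. Note that $\|t^dP'\|\ge\|P\|$.

\medskip\noindent\emph{Step 5: every ridge is followed by a node.}
Fix $j$ and one of the four distinct integers $\xi\in\{\pm v_j,\pm h_j\}$. We claim that some $r$ satisfies
\begin{equation}\label{eq:follow}
\|P_{r,j}\|>0,\qquad\big\|P_{r,j-1}-P_{r,j}-\lambda^2\xi\,t^dP'_{r,j}\big\|=O^*(\lambda^3)\,\|P_{r,j}\|.
\end{equation}
For $t\in I$, consider the segment $\Sigma_t=\{p_j(t,\,t+\lambda^2\xi t^d+\lambda^3s):|s|\le1\}$. In \eqref{eq:local}, the argument of $\Lambda$ is $(c_j-\xi)t^d/\lambda-s$, so only the vector with $c_j=\xi$ has a nonzero main term. Using \eqref{eq:diag} for the last summand of $\cN$, we get
\begin{equation}\label{eq:spike}
\cN=\Lambda(s)+(-1)^{j+1}\,2h_jt^d/\lambda+O^*(\lambda)\qquad\text{on }\Sigma_t.
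\end{equation}
On $[-1,1]$, the function $\Lambda$ has a positive distance, depending only on $d$ and $L$, from the polynomials of degree at most $d^L$. For large $C$, the restriction of $\cN'$ to $\Sigma_t$ is therefore not such a polynomial in $s$. Hence at least one of the following occurs:
\begin{itemize}
\item[(i)] some $z'_r$ is nonconstant on $\Sigma_t$ and reaches a knot of $g_r$ there;
\item[(ii)] the sum $\sum_rg_r(z'_r)$ reaches a breakpoint of $H$ on $\Sigma_t$.
\end{itemize}
Take equally spaced points $t$ spanning $I$, as many as $2dK$ plus the number of breakpoints of $H$. The reciprocal of their spacing is $O^*(1)$. If two of them, $t$ and $\tilde t$, satisfied (ii) with the same breakpoint, then $\cN'$ would take a common value on $\Sigma_t$ and $\Sigma_{\tilde t}$. By \eqref{eq:spike} this gives $|t^d-\tilde t^d|\le\lambda$, contrary to the spacing. So at least $2dK$ of the points satisfy (i), and $2d$ of them do so with the same $r$ and the same knot.

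For this $r$, equation \eqref{eq:node} shows that $P_{r,j}$ is nonconstant. It also shows that $P_{r,j-1}(t)-P_{r,j}(u)$ has one common value $\tau$ at these $2d$ points, where $|u-t-\lambda^2\xi t^d|\le\lambda^3$. By Taylor's formula, the polynomial
\[
P_{r,j-1}-P_{r,j}-\lambda^2\xi\,t^dP'_{r,j}-\tau
\]
is $O^*(\lambda^3)\|P_{r,j}\|$ at these points. Its degree is at most $2d-1$, so Lagrange interpolation gives a bound of the same form for its coefficients. This proves \eqref{eq:follow}.

\medskip\noindent\emph{Step 6: closing the cycle.}
For a given $j$, no $r$ satisfies \eqref{eq:follow} for two values of $\xi$, since subtraction would give $\lambda^2\|P_{r,j}\|\le O^*(\lambda^3)\|P_{r,j}\|$. There are four nodes and four values. So each $r$ has exactly one value $\xi_{r,j}$, and $r\mapsto\xi_{r,j}$ is a bijection onto $\{\pm v_j,\pm h_j\}$.

Fix $r$ and write $P_j=P_{r,j}$. By \eqref{eq:follow}, $\|P_{j-1}-P_j\|=O^*(\lambda^2)\|P_j\|$. Iterating at most $2n\le R$ times gives $\|P_j-P_{2n}\|=O^*(\lambda^2)\|P_{2n}\|$ for all $j$. Summing \eqref{eq:follow} over $j$ now yields
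\[
\Big\|P_0-P_{2n}-\lambda^2\Big(\sum_j\xi_{r,j}\Big)t^dP'_{2n}\Big\|=O^*(\lambda^3)\,\|P_{2n}\|.
\]
The polynomial $P_0-P_{2n}=P_0(t)-P_0(t-\theta)$ has degree less than $d$. Comparing coefficients of degree at least $d$ gives $\sum_j\xi_{r,j}=O^*(\lambda)$. This sum is an integer, so it is zero.

The node with $\xi_{r,1}=-(2n-1)B$ can have sum zero only if $\xi_{r,j}=B$ for all $j\ge2$. It thus takes every $h_j$. Likewise, the node with $\xi_{r,1}=(2n-1)B$ takes every $-h_j$. Either remaining node has $\xi_{r,j}=\pm v_j$ for all $j$ and sum zero, which is the required partition.
\end{proof}

\begin{remark}[Other Spline Models]\label{rem:variants}
Both size gaps persist if the compressed network may use only knots of the given one. In each proof, the knots of the small network lie in a set of $O(N)$ points known in advance, and these can be added to $\cN$ as redundant knots.

They also persist for $C^{d-1}$ splines with free knots. A continuous spline is a polynomial plus multiples of $(x-\tau)_+^i$ with $1\le i\le d$. Averaging each such term $d-i$ times over a window of length $\zeta$ gives a $C^{d-1}$ spline of degree at most $d$ with at most $d$ times as many pieces. The coefficients of both networks in case (Y) have polynomial bit length, so some $\zeta$ of polynomial bit length moves each by at most $\epsilon/10$, where $\epsilon=1$ in Theorem~\ref{thm:chain}. Now use tolerance $6\epsilon/5$ and $\Gamma=2$.
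\end{remark}

\subsection{Region Mergability Across Layers}

We now return to one input, and replace the edgewise notion of mergability in \cite{zhang} by one for the whole network.

\begin{definition}[Network Mergability]
An interval $I\subseteq\cX$ is \textbf{mergable} if some knot-free KAN with the architecture of $\cN$ is within $\epsilon$ of $\cN$ on $I$. Such a KAN is a \textbf{witness} for $I$.
\end{definition}

Witnesses for different intervals can share one set of edges, because their hidden values can be moved to disjoint ranges.

\begin{lemma}[Concatenation]\label{lem:concat}
Let the architecture have one input and $e$ edges. If $\cX$ is partitioned into mergable intervals $I_1,\dots,I_q$, then some $\epsilon$-equivalent network has size at most $eq$.
\end{lemma}

\begin{proof}
For $L=1$ this is immediate, so let $L\ge2$. Choose an integer $H$ exceeding the absolute value of every hidden node of every witness on $\cX$. On an edge of layer $l$ where the $i$-th witness has the polynomial $p$, use the piece
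\[
\begin{array}{lll}
p(z)+2Hi&\text{on }I_i,&\text{if }l=1,\\
p(z-2Hi)+2Hi/n_{l-1}&\text{on }(2Hi-H,\,2Hi+H],&\text{if }1<l<L,\\
p(z-2Hi)&\text{on }(2Hi-H,\,2Hi+H],&\text{if }l=L.
\end{array}
\]
Extend the first and last pieces to infinity. By induction on $l$, for $x\in I_i$ each hidden node equals $2Hi$ plus its value in the $i$-th witness. The output on $I_i$ is therefore that of the witness.
\end{proof}

\section{Approximately Optimal Compression Algorithms}

\subsection{Compression for Single-Layer KANs}

At depth one we use the combination of dynamic programming and knapsack allocation found in \cite{schwartz}. The additional observation is that, at this depth, dividing the error among the edges loses nothing.

\begin{theorem}[Single-Layer Optimality]\label{thm:layer}
Let $L=1$, with $n_0$ part of the input, and let $\eta>0$. In time polynomial in the input length and $\log(1/\eta)$, one can compute a network with error at most $\epsilon+\eta$ and size at most $2\,\OPT$. Its size is also at most that of every $\epsilon$-equivalent network whose pieces are unions of the original pieces. For $d=1$, one may take $\eta=0$ and the time is polynomial in the input length.
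\end{theorem}

\begin{proof}
Let $\sum_is'_i(x_i)$ be $\epsilon$-equivalent to $\sum_is_i(x_i)$, and put $r_i=s_i-s'_i$ on the $i$-th side of $\cX$. The variables are independent, so $\sum_i(\sup r_i-\inf r_i)\le2\epsilon$. After adding a constant to each $s'_i$, we have $\sum_i\|r_i\|_\infty\le\epsilon$. Conversely, this inequality implies $\epsilon$-equivalence.

For each run of consecutive pieces of $s_i$, compute the least error of one polynomial on that run within the box. A dynamic program over the right endpoint and the number of runs then gives $E_i(q)$, the least error for $s_i$ with at most $q\le N$ runs. The recursion
\[
F(1,q)=E_1(q),\qquad F(i,q)=\min_{1\le q'<q}\{F(i-1,q-q')+E_i(q')\}
\]
gives the least sum of errors with at most $q$ runs in total. The least $q$ with $F(n_0,q)\le\epsilon$ is thus the optimum over unions of original pieces.

Apply Lemma~\ref{lem:snap} to the pieces of $s_i$ and of an unrestricted optimal $s'_i$, normalized as above. Each resulting run has error zero or at most $\|r_i\|_\infty$. Hence $q\le2\,\OPT$.

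For $d=1$, each run error is the value of a rational linear program. In general, bisection with (T3) gives upper estimates accurate to $\eta/n_0$, together with polynomials meeting them. We then test $F(n_0,q)\le\epsilon+\eta$.
\end{proof}

\subsection{Compression for Multilayer KANs}

For deeper networks with one input, we run the interval dynamic program of \cite{zhang} on the cells of the whole network.

\begin{algorithm}
\caption{Compression Across Layers}\label{alg:main}
\begin{algorithmic}[1]
\Require KAN $\cN$ with one input, tolerance $\epsilon$
\Ensure An $\epsilon$-equivalent KAN
\State Compute the cells $C_1,\dots,C_m$ of $\cN$ from left to right, and set $dp[0]\gets0$
\For{$i=1$ to $m$}
\State $dp[i]\gets1+\min\{dp[j]:j<i,\ C_{j+1}\cup\dots\cup C_i\text{ is mergable}\}$
\EndFor
\State Recover a partition into $dp[m]$ mergable intervals, with witnesses
\State Build $\cN'$ from the witnesses by Lemma~\ref{lem:concat}
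\State \Return the smaller of $\cN$ and $\cN'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation Guarantee]\label{thm:alg}
Fix an architecture with one input, depth $L\ge2$ and $e$ edges. Algorithm~\ref{alg:main} runs in polynomial time and returns an $\epsilon$-equivalent network, with real algebraic data, of size at most
\[
3d^{(L-1)/2}(2e)^{1/L}\,N^{1-1/L}\cdot\OPT .
\]
For $d=1$, a variant has ratio $7N^{1-1/L}$ and runs in polynomial time even when the widths are part of the input. Its output is rational, and is continuous if $\cN$ is.
\end{theorem}

\begin{proof}
On each of its cells, a network agrees with a knot-free one. So the cells of $\cN$ are mergable, and so is every subinterval of a cell of an optimal network. Put $\kappa=3d^{(L-1)/2}$. Lemmas~\ref{lem:snap} and~\ref{lem:cells} give $dp[m]\le2(\kappa\,\OPT)^L$. By Lemma~\ref{lem:concat}, the output is $\epsilon$-equivalent and has size at most
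\[
\min\{N,\ 2e(\kappa\,\OPT)^L\}\le N^{1-1/L}\,(2e)^{1/L}\kappa\,\OPT .
\]
The algorithm makes $O(m^2)$ mergability tests, and $m\le(\kappa N)^L$. Each asks whether there exist $e(d+1)$ coefficients such that the error is at most $\epsilon$ for all $x$ in the given cells. On each cell, $\cN$ is a rational polynomial, and each endpoint is specified by a rational polynomial and an isolating interval. The test is thus a sentence of polynomial length, bounded degree and a bounded number of variables, so (T3) applies.

For $d=1$, the knot-free networks compute exactly the affine functions, so each test is a rational linear program in two variables. Put the resulting piecewise affine function on one first-layer edge, identities on a path from there to the output, and zero elsewhere.

If $\cN$ is continuous, discard the one-point intervals of the partition; each remaining witness stays within $\epsilon$ on the closure of its interval. At a junction $t$ between witnesses $p$ and $\tilde p$, choose $\zeta>0$ so small that $[t-\zeta,t]$ lies in the closure of the left interval and $\cN$ is affine on it. Interpolate there between $p(t-\zeta)$ and $\tilde p(t)$. The error is affine and at most $\epsilon$ in absolute value at both ends, hence throughout.

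In either case the size is at most $2\,dp[m]+e\le5(3\,\OPT)^L$, because $e\le\OPT$. Taking the smaller of this network and $\cN$ gives ratio $3\cdot5^{1/L}N^{1-1/L}\le7N^{1-1/L}$.
\end{proof}

\subsection{Optimality Gap Analysis}\label{sec:gap}

Two examples with architecture $[1,1,1]$ show why the edgewise algorithm of \cite{zhang} has to be replaced. If $s_1$ oscillates between $\pm\epsilon/4$ and $s_2(y)=Ay$, it may replace $s_1$ by zero and keep $s_2$. The error $A\epsilon/4$ is then unbounded. If $s_1$ oscillates $M$ times between $\pm2\epsilon$ and $s_2=0$, it keeps $\Omega(M)$ pieces although $\OPT=2$. Our main theorem gives the best guarantees that can take its place.

\begin{theorem}[Optimal Approximation Ratio]\label{thm:main}
Fix $d\ge1$, $n_0\ge1$ and $L\ge2$. Let $\rho(n_0,L)$ be the infimum of the exponents $\rho$ such that every architecture with $n_0$ inputs and depth $L$ has a polynomial-time compression algorithm with ratio $O(N^\rho)$. If $\mathrm{P}\ne\mathrm{NP}$, then
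\[
\rho(n_0,L)=\begin{cases}1-1/L&\text{if }n_0=1,\\1&\text{if }n_0\ge2,\end{cases}
\]
and the infimum is attained. In particular, no polynomial-time algorithm has a ratio bounded by a function of depth and width.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:alg} gives the upper bound for $n_0=1$, and returning $\cN$ has ratio at most $N$ in general. Suppose an algorithm has ratio $O(N^{1-1/L-3\delta})$ on the architecture of Theorem~\ref{thm:chain}, or $O(N^{1-3\delta})$ on that of Theorem~\ref{thm:two}. In case (Y) its output has size $O(N^{1-2\delta})$, and in case (N) at least $N^{1-\delta}$. It therefore distinguishes the two cases for large $N$.
\end{proof}

\section{Conclusion and Future Work}

We have determined the best exponent in the approximation ratio for KAN compression in terms of depth and input dimension. A single layer admits a constant ratio. With one input, merging regions across all layers attains the optimal exponent $1-1/L$. With two inputs and a hidden layer, no polynomial improvement on the trivial ratio is possible in the worst case unless $\mathrm{P}=\mathrm{NP}$.

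Several questions remain. For $d\ge2$ our algorithms, like that of \cite{zhang}, may return discontinuous splines, and we do not know whether the exponent $1-1/L$ is attainable with $C^{d-1}$ output. Our lower bounds use one architecture for each pair $(n_0,L)$, and other widths may behave differently. Finally, Theorem~\ref{thm:two} uses very steep splines, so better ratios may be possible under a bound on Lipschitz constants.

\begin{thebibliography}{99}
\bibitem{liu} Liu, Z., Wang, Y., Vaidya, S., et al. (2025). KAN: Kolmogorov-Arnold Networks. In \textit{International Conference on Learning Representations}.

\bibitem{zhang} Zhang, D. (2025). PolyKAN: A polyhedral analysis framework for provable and approximately optimal KAN compression. \textit{arXiv:2510.04205}.

\bibitem{bellman} Bellman, R. (1961). On the approximation of curves by line segments using dynamic programming. \textit{Communications of the ACM}, 4(6), 284.

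\bibitem{lyche} Lyche, T., \& M{\o}rken, K. (1988). A data-reduction strategy for splines with applications to the approximation of functions and data. \textit{IMA Journal of Numerical Analysis}, 8(2), 185--208.

\bibitem{glunt} Glunt, J. J., et al. (2024). Error bounds for compositions of piecewise affine approximations. \textit{arXiv:2402.15601}.

\bibitem{schwartz} Schwartz, N., Nagesh, C. K., Sankaranarayanan, S., Kaur, R., Sahai, T., \& Jha, S. (2026). Optimized piecewise affine abstractions of neural networks with learnable activation functions. \textit{arXiv:2602.06737}.

\bibitem{froese} Froese, V., \& Hertrich, C. (2023). Training neural networks is NP-hard in fixed dimension. In \textit{Advances in Neural Information Processing Systems}.

\bibitem{lee} Lee, S. (2026). NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks. \textit{arXiv:2610.11313}.

\bibitem{zuckerman} Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \textit{Theory of Computing}, 3(6), 103--128.

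\bibitem{karp} Karp, R. M. (1972). Reducibility among combinatorial problems. In \textit{Complexity of Computer Computations}, 85--103.

\bibitem{collins} Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In \textit{Automata Theory and Formal Languages}, LNCS 33, 134--183.

\bibitem{cln} Chalermsook, P., Laekhanukit, B., \& Nanongkai, D. (2014). Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In \textit{IEEE Symposium on Foundations of Computer Science}.

\bibitem{kempa} Kempa, D., \& Prezza, N. (2018). At the roots of dictionary compression: String attractors. In \textit{ACM Symposium on Theory of Computing}.

\bibitem{diliberto} Diliberto, S. P., \& Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. \textit{Pacific Journal of Mathematics}, 1, 195--210.

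\bibitem{telgarsky} Telgarsky, M. (2016). Benefits of depth in neural networks. In \textit{Conference on Learning Theory}.
\end{thebibliography}

\end{document}
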